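# A sharp edge of neutral evolution in games with many strategies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Selection can protect diversity, but only in populations large enough to overcome random drift. For two strategies this "edge of neutral evolution" is a smooth crossover. We ask where the edge lies for $n$ strategies, and whether it can become a true transition. We work in the weak-selection diffusion limit of the Moran process, and define the lifetime $T$ through the decay rate of the probability that all strategies survive. Suppose that every pair of strategies forms a game with $(\mathcal T-\mathcal R)+(\mathcal S-\mathcal P)\le g$, and put $N_e=8n^2/g$. For population sizes $N<N_e$ we prove that $T$ exceeds its neutral value by at most the factor $(1-N/N_e)^{-2}$, however large the payoffs are. As $n\to\infty$ through odd values, games with a sufficiently strong zero-sum part attain this bound. For fixed $N/N_e>1$, the same games prolong coexistence by a factor exponential in $n$. Games with symmetric payoff matrices have no such transition.

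## 1. Introduction

The diversity of a community rests on a balance of two forces. Selection that favors rare types keeps them present, while random births and deaths remove them for good. Cremer, Reichenbach and Frey [1] used extinction times (see also [2]) to decide which force prevails in two-strategy social dilemmas. In the snowdrift game they located an edge of neutral evolution near
$$N\,[(\mathcal T-\mathcal R)+(\mathcal S-\mathcal P)]\approx5,$$
where $\mathcal T,\mathcal R,\mathcal S,\mathcal P$ are the usual payoffs. The crossover looks abrupt in simulations. Yet the extinction time is a smooth function of the parameters, and the number $5$ is a numerical estimate.

Now let $n$ strategies meet, each pair playing such a game. If the above payoff combination is at most $g$ for every pair, how large must the population be before *some* game can protect all $n$ strategies? Is there a true threshold?

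Earlier work concerns particular families of games. Symmetric overdominance maintains a number of alleles of order $\sqrt{Ng}$, up to logarithms [3]. In rock-paper-scissors games a crossover size has been derived from the mean change of the product of the frequencies [4], and fast cycles have been averaged out for three and four species [5]. For many species with random interactions, mean-field theory and simulations indicate a transition in stationary abundances under immigration [6], and describe the gradual loss of species without it [7]. We know of no earlier threshold that is optimal over all games.

In this article we show, within the diffusion approximation of [1], that the threshold is $N_e=8n^2/g$. Below it, selection gains only a bounded factor over the neutral lifetime, for every $n$. For large odd $n$ we determine the best factor, and show that above $N_e$ the gain can be exponential in $n$. The games that achieve this differ from plain overdominance only by a zero-sum part, which by itself can never increase the lifetime.

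The construction draws on three known ideas. Kerner [8] applied statistical mechanics to conservative Lotka–Volterra systems, taking equilibration for granted. Berestycki, Hamel and Nadirashvili [9] showed that principal eigenvalues under a strong incompressible flow are governed by its first integrals in the Sobolev space $H^1$. Capture into resonance is known to destroy adiabatic invariants [10]. We use such captures to remove, in a limit, all $H^1$ first integrals but one. No ergodic hypothesis is needed.

## 2. Models and Theory

### 2.1. Social dilemmas with many strategies

Let $A_{ij}$ be the payoff of strategy $i$ against strategy $j$, where $1\le i,j\le n$ and $n\ge2$. For the pair $i,j$, the combination $(\mathcal T-\mathcal R)+(\mathcal S-\mathcal P)$ equals
$$g_{ij}=A_{ij}+A_{ji}-A_{ii}-A_{jj}.$$
Throughout we assume $g_{ij}\le g$ for all pairs, with $g>0$, and write
$$N_e=\frac{8n^2}{g},\qquad \kappa=\frac N{N_e},\qquad \lambda_0=n(n-1).$$
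Nothing else is assumed about $A$. In particular its antisymmetric (zero-sum) part is arbitrary.

### 2.2. The evolutionary dynamics

Under weak selection, with time in units of $N$ generations, the frequencies $x_i$ diffuse on the simplex with generator $L=\Delta+X_{NA}$, where
$$\Delta=\sum_{i<j}x_ix_j\nabla_{ij}^2,\qquad X_B=\sum_{i<j}x_ix_j\,[(Bx)_i-(Bx)_j]\,\nabla_{ij},\qquad \nabla_{ij}=\partial_i-\partial_j .$$
For $n=2$ this is the Fokker–Planck description of [1]. All our results concern this diffusion.

On the open simplex put
$$h=\prod_i x_i,\qquad dm=\frac{dx_1\cdots dx_{n-1}}h,\qquad r=-\log(n^nh).$$
The function $r$ vanishes at the state $x^*$ of equal abundances and diverges at extinction. In the coordinates $z_i=\log(x_i/x_n)$, the measure $m$ is Lebesgue measure and $r$ is convex.

Since $x_ix_j/h$ does not depend on $x_i$ or $x_j$, the operator $\Delta$ is symmetric with respect to $m$, with quadratic form
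$$\mathcal E(f)=\int|\nabla f|^2dm,\qquad |\nabla f|^2=\sum_{i<j}x_ix_j(\nabla_{ij}f)^2 .$$
For the same reason, the divergence of the selection field with respect to $m$ is (compare [11])
$$\operatorname{div}X_{NA}=-N\sum_{i<j}g_{ij}x_ix_j\ \ge\ -Ng\,\frac{n-1}{2n}=-4\kappa\lambda_0. \tag{1}$$
If $K$ is antisymmetric, then $X_K\log x_i=(Kx)_i$ and $X_K$ preserves $m$. If $K$ also has zero row sums, then $X_Kr=0$. We call such a matrix *balanced*.

### 2.3. Extinction times

Let $\tau$ be the first time at which some strategy is lost. For a smooth domain $D$ with compact closure in the open simplex, let $\tau_D$ be the exit time. Let $\lambda_D$ be the principal Dirichlet eigenvalue of $-L$ in $D$, with positive eigenfunction $\phi_D$ of maximum $1$. (See [12] for the standard theory.) Then
$$\mathbb P_x(\tau>t)\ge e^{-\lambda_Dt}\phi_D(x). \tag{2}$$
Put $\lambda=\inf_D\lambda_D$.

**Lemma 1.** *For every interior state $x$, $\ \mathbb P_x(\tau>t)=e^{-\lambda t+o(t)}$ as $t\to\infty$.*

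*Proof.* The lower bound follows from (2). By Harnack's inequality, suitably normalized eigenfunctions along an exhaustion have a limit $\phi>0$ with $L\phi=-\lambda\phi$. Since $e^{\lambda t}\phi(x(t))1_{t<\tau}$ is a supermartingale, the probability that all frequencies exceed $\eta$ at time $t$ is at most $C_{\eta,x} e^{-\lambda t}$.

Each $x_i$ has variance rate $2x_i(1-x_i)$ and drift at most $Cx_i(1-x_i)$. By one-dimensional comparison, a frequency at most $\eta$ survives for one time unit with probability at most $e^{-\lambda}/2$, if $\eta$ is small. Hence
$$\mathbb P_x(\tau>t+1)\le C_{\eta,x} e^{-\lambda t}+\tfrac12e^{-\lambda}\,\mathbb P_x(\tau>t),$$
and iteration gives the upper bound. ∎

Returning to generations, we call $T=N/\lambda$ the *lifetime* of coexistence, and $T(x)=N\,\mathbb E_x\tau$ the *mean extinction time* from $x$. Without selection, $\Delta h=-\lambda_0h$ gives the neutral lifetime $T_0=N/\lambda_0$.

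### 2.4. Inequalities for random drift

**Lemma 2.** *Let $f$ be Lipschitz with compact support in the open simplex and $\int f^2dm=1$. Put $F=4\mathcal E(f)$ and $H=-\int f^2\log f^2\,dm$. Then*
$$\mathcal E(f)\ge\lambda_0,\qquad |H|\le n\log F .$$

*Proof.* For smooth $\varphi>0$, integration by parts gives $\mathcal E(f)\ge-\int f^2(\Delta\varphi/\varphi)\,dm$. The choice $\varphi=h$ proves the first claim. For $\varphi=h^{1/2}$ we have
$$-\Delta\varphi/\varphi=\tfrac12\lambda_0+\tfrac14\Big(\sum_i x_i^{-1}-n^2\Big)\ge\tfrac14h^{-1/n}.$$
As $\int h\,dm\le1$, Jensen's inequality, applied twice, yields
$$H\le\int f^2\log(1/h)\,dm\le n\log\int f^2h^{-1/n}dm\le n\log F.$$
Finally $|\nabla f|^2\ge\sum_{i<n}(\partial f/\partial z_i)^2$, so $F$ dominates the Euclidean Fisher information of $f^2$ in the coordinates $z$. Stam's inequality [13] therefore gives $H\ge\frac{n-1}2\log\frac{2\pi e(n-1)}F\ge-n\log F$. ∎

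### 2.5. A zero-sum game that stirs

Fix the domain $D^*=\{r<n\}$. The next lemma, the main step of the article, provides a game whose approximate first integrals are close to functions of $r$.

**Lemma 3.** *Let $n\ge7$ be odd and $\eta>0$. There is a balanced matrix $K$ with the following property. If $\|u\|_{H^1(D^*)}\le1$ and*
$$\Big|\int u\,X_K\varphi\,dm\Big|\le\|\varphi\|_{C^1}\quad\text{for all }\varphi\in C_c^\infty(D^*),$$
*then $u$ is within $\eta$, in $L^2(D^*)$, of a function of $r$.*

*Proof.* **The game.** Divide the strategies into $k=n-4$ groups: the triples $\{1,2,3\}$ and $\{4,5,6\}$, followed by singletons. Let $\nu=(3,3,1,\dots,1)$ list their sizes. Let $M_j$ be the total frequency of group $j$, and $c_j$ the mean of $\log x_i$ over that group. Thus $\log h=\nu\cdot c$.

Choose an antisymmetric $k\times k$ matrix $Q$ such that $\ker Q=\mathbb R\nu$ and the entries $d_3,\dots,d_k$ of $d=Q(e_1-e_2)$ are distinct and nonzero. Both conditions hold generically among antisymmetric matrices with $Q\nu=0$. Indeed, $\nu^\perp$ has even dimension, and $d$ can be any vector orthogonal to $\nu$ and $e_1-e_2$.

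With $\xi_1=x_1-x_2$ and $\xi_2=x_4-x_5$, define three balanced matrices.

- $K_0$ is rock-paper-scissors within each triple: $(K_0x)_i=x_{i+1}-x_{i-1}$, with indices cyclic in the triple. Its other rows vanish.
- $K_1$ couples the triples: $K_1x=(\xi_2,-\xi_2,0,-\xi_1,\xi_1,0,\dots,0)$.
- $K_2$ acts between groups: $(K_2x)_i=(QM)_j$ for $i$ in group $j$.

Write $X_0,X_1,X_2$ for their vector fields. We claim that some matrix
$$K=\epsilon^{-3}(K_0+\epsilon K_1+\epsilon\delta K_2),\qquad \epsilon,\delta>0,$$
works. Otherwise there are counterexamples $u_{\epsilon,\delta}$. With $X=X_0+\epsilon X_1+\epsilon\delta X_2$ they satisfy
$$\Big|\int u_{\epsilon,\delta}\,X\varphi\,dm\Big|\le\epsilon^3\|\varphi\|_{C^1}. \tag{3}$$
Along subsequences, take weak $H^1$ limits $u_{\epsilon,\delta}\to u_\delta$ as $\epsilon\to0$, and then $u_\delta\to u$ as $\delta\to0$. Both limits are strong in $L^2$, so $u$ is not a function of $r$. We show that it is.

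**Coordinates.** For $j=1,2$ put $Z_j=e^{-c_j}M_j$. Off a null set $Z_j>3$. There $X_0$ moves triple $j$ around a closed curve, with a uniformly rotating angle $\theta_j$ and frequency $\omega_j=e^{c_j}\Omega(Z_j)$. We need two facts about this motion.

(i) *The analytic function $\Omega$ is not constant.* In the plane of the variables $\log x_i-c_j$, the motion is Hamiltonian with Hamiltonian proportional to $Z_j$. So $1/\Omega$ is proportional to the derivative of the enclosed area with respect to $Z_j$. That area is only $O(\log^2Z_j)$.

(ii) *$\xi_j$ has zero mean in $\theta_j$. If $3\nmid l$, its $l$-th Fourier coefficient vanishes only for isolated values of $Z_j$.* Cyclic relabeling shifts the angle by a third of a turn, which gives the zero mean. As $Z_j\to\infty$, the orbit spends all but a vanishing part of its period near the three corners. So, up to a shift, $\xi_j/M_j$ tends in $L^1$ to the difference of the indicators of two adjacent arcs of length $2\pi/3$. The $l$-th coefficient of this limit is nonzero when $3\nmid l$. Analyticity in $Z_j$ gives the claim.

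The slow variables $y=(c,M_1)$ range over the convex open set $\mathcal B$ defined by
$$r<n,\qquad M_1>3e^{c_1},\qquad M_2=1-M_1-\sum_{j\ge3}e^{c_j}>3e^{c_2}.$$
In the coordinates $(y,\theta_1,\theta_2)$, the density of $m$ is smooth and positive. It is independent of the angles, because the rotation of each triple preserves $m$. With $Y=\partial/\partial M_1$,
$$X_0=\omega_1\partial_{\theta_1}+\omega_2\partial_{\theta_2},\qquad X_1=\xi_1\xi_2\,Y+\text{angular derivatives}.$$
The field $X_2$ preserves proportions within groups. It is therefore a vector field on $\mathcal B$, with $X_2c=QM$ and $X_2Z_j=0$.

For the frequency ratio $R=\omega_1/\omega_2$ we find
$$X_2\log R=-d\cdot M,\qquad Y\log R=\frac{\Omega'(Z_1)}{\omega_1}+\frac{\Omega'(Z_2)}{\omega_2}.$$
Both expressions are analytic and not identically zero; for the second, take $Z_1=Z_2$ and use (i). Hence both are nonzero on an open set $\mathcal B'\subset\mathcal B$ of full measure.

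**Averaging.** Letting $\epsilon\to0$ in (3) gives $X_0u_\delta=0$. Since $R$ is irrational almost everywhere, $u_\delta$ depends only on $y$. Next take $\varphi=\varphi(y)$ in (3), divide by $\epsilon$ and let $\epsilon\to0$. The term $X_1\varphi=\xi_1\xi_2Y\varphi$ has zero angular mean, so $X_2u_\delta=0$. Both conclusions pass to $u$.

**Capture into resonance.** We now prove $Yu=0$. Around any point of $\mathcal B'$ choose a small box with coordinates $(R,s)$, where $X_2s=0$. In this box $u_\delta$, $u$, $Z_1$ and $Z_2$ depend only on $s$. In particular
$$Yu=(Ys)(R,s)\cdot\partial_su(s)$$
is continuous in $R$ with values in $L^2(ds)$, and so is $Yu_\delta$. It thus suffices to prove $Yu(R_0,\cdot)=0$ for a dense set of values $R_0$. We take $R_0=l_1/l_2$, with $l_1,l_2$ coprime positive integers not divisible by $3$.

Complete $\gamma=l_2\theta_1-l_1\theta_2$ to a pair of angles $(\gamma,\beta)$ by a unimodular change, and put $R=R_0+\sqrt\epsilon\,p$. For bounded $p$,
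$$X=\varpi(R,s)\,\partial_\beta+\sqrt\epsilon\,\big[l_2\omega_2\,p\,\partial_\gamma+(\xi_1\xi_2\,YR+\delta X_2R)\,\partial_p\big]+O(\epsilon). \tag{4}$$
Here $\varpi=X_0\beta$ is nonzero at $R_0$, and the remainder is a vector field in $(p,s,\gamma,\beta)$. The coefficients in the bracket, and those in the definitions below, are evaluated at $R=R_0$.

Let $\mu(s,\gamma)$ be the mean of $\xi_1\xi_2$ over $\beta$. It has zero mean in $\gamma$, and its first Fourier coefficient is $\hat\xi_1(l_2)\hat\xi_2(-l_1)$. By (ii), this coefficient is nonzero for almost every $s$. Fix such a point $s_0$, and define the pendulum energy
$$E=\tfrac12l_2\omega_2p^2+\Phi(s,\gamma),\qquad \Phi=-\int_0^\gamma(\mu\,YR+\delta X_2R)\,d\gamma'.$$
For $\delta=0$ and $s=s_0$, the function $\Phi$ is periodic and not constant. So there are $\gamma_-<\gamma_0<\gamma_+<\gamma_-+2\pi$ and $E_*$ with
$$\Phi(s,\gamma_0)<E_*<\Phi(s,\gamma_\pm).$$
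These inequalities persist for all small $\delta$ and all $s$ in a neighborhood $\mathcal N$ of $s_0$ that is independent of $\delta$.

Let $\zeta\in C_c^\infty(\mathcal N)$. Let $\chi$ be smooth, positive below $E_*$ and zero above. Put $\varphi_0=\zeta(s)\chi(E)$ for $\gamma\in[\gamma_-,\gamma_+]$, and $\varphi_0=0$ on the rest of the circle. This is a smooth function, supported on the trapped pendulum orbits. Let $\varphi_1$ be the solution, with zero mean in $\beta$, of
$$\varpi\,\partial_\beta\varphi_1=-(\xi_1\xi_2-\mu)\,YR\,\partial_p\varphi_0 ,$$
and put $\varphi=\varphi_0+\sqrt\epsilon\,\varphi_1$. The $\beta$-mean of the bracket in (4) annihilates $E$, so the terms of order $\sqrt\epsilon$ in $X\varphi$ cancel. Therefore
$$X\varphi=O(\epsilon),\qquad \|\varphi\|_{C^1}=O(\epsilon^{-1/2}),$$
and $\varphi$ is supported in a layer $|R-R_0|\le C\sqrt\epsilon$.

For fixed $\delta$, apply the trace inequality $\sup_R\|f(R,\cdot)\|_2^2\le C\|f\|_2\|f\|_{H^1}$ to $f=u_{\epsilon,\delta}-u_\delta$. It shows that $\int fX\varphi\,dm=o(\epsilon^{3/2})$. With (3) and an integration by parts we obtain
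$$\int\varphi\,Xu_\delta\,dm=o(\epsilon^{3/2}).$$
But $Xu_\delta=\epsilon\,\xi_1\xi_2Yu_\delta$ and $dR=\sqrt\epsilon\,dp$. Dividing by $\epsilon^{3/2}$ and letting $\epsilon\to0$ gives
$$\int\zeta(s)\,J(s)\,(Yu_\delta)(R_0,s)\,\rho(R_0,s)\,ds=0,\qquad J=\iint\chi(E)\,\mu\,dp\,d\gamma,$$
where $\rho>0$ is the density of $m$ and $\gamma$ runs over $[\gamma_-,\gamma_+]$. The identity $\int\chi(E)\,\partial_\gamma E\,d\gamma=0$ evaluates $J$:
$$J=-\delta\,\frac{X_2R}{YR}\iint\chi(E)\,dp\,d\gamma\ne0 .$$
Hence $Yu_\delta(R_0,\cdot)=0$ almost everywhere on $\mathcal N$, for all small $\delta>0$. This passes to the weak limit $u$. Varying $s_0$, $R_0$ and the box proves $Yu=0$.

**Conclusion.** By convexity of $\mathcal B$, we have $u=u(c)$ on a convex open set. The equation $X_2u=0$ now reads
$$\Big[M_1d+Qe_2+\sum_{j\ge3}e^{c_j}Q(e_j-e_2)\Big]\cdot\partial_cu=0 .$$
Since $M_1$ ranges over an interval, $u$ is annihilated by $d\cdot\partial_c$ and by the remaining field separately. In the sense of distributions it is then annihilated by their iterated commutators
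$$\sum_{j\ge3}d_j^{\,l}\,e^{c_j}\,Q(e_j-e_2)\cdot\partial_c,\qquad l\ge1 .$$
The $d_j$ are distinct and nonzero, so a Vandermonde argument gives $Q(e_j-e_2)\cdot\partial_cu=0$ for each $j\ge3$. It follows that $Qe_j\cdot\partial_cu=0$ for all $j$. Thus $\partial_cu$ lies in $\ker Q=\mathbb R\nu$, and $u$ is a function of $\nu\cdot c$, that is, of $r$. ∎

### 2.6. Reduction to one variable

Consider the games
$$A=\tfrac g2\,(K-\mathrm{Id}),\qquad K\text{ balanced}. \tag{5}$$
They have $g_{ij}=g$ for every pair, and $X_{NA}r=-4\kappa n^2(n\sum_i x_i^2-1)$.

Let $V(r)$ be the $m$-volume of the sublevel set of $r$. Let $a(r)$ and $b(r)$ be the densities of the images, under $r$, of the measures $|\nabla r|^2dm$ and $(n\sum_i x_i^2-1)\,dm$. Here $|\nabla r|^2=\sum_i x_i^{-1}-n^2$.

The measure $e^{-\alpha r}dm$ is a multiple of the symmetric Dirichlet distribution with parameter $\alpha$. For $\alpha>1$, the means of $|\nabla r|^2$ and $n\sum_ix_i^2-1$ under it are $\lambda_0/(\alpha-1)$ and $(n-1)/(n\alpha+1)$. Inverting the Laplace transforms gives
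$$a(r)=\lambda_0\Big[V(r)+\int_0^re^{t}V(r-t)\,dt\Big],\qquad b(r)=\frac{n-1}n\Big[V(r)-\frac1n\int_0^re^{-t/n}V(r-t)\,dt\Big]. \tag{6}$$
Define $U$ by $U(0)=0$ and $U'=4\kappa n^2b/a$, so that $0\le U'\le4\kappa$. Put
$$\bar\lambda(\kappa)=\inf_f\ \frac{\int_0^na\,f'^2e^{-U}dr}{\int_0^nV'f^2e^{-U}dr}, \tag{7}$$
where $f\not\equiv0$ is Lipschitz on $[0,n]$ and vanishes near $n$. This quantity is continuous in $\kappa$, and positive by Lemma 2.

**Lemma 4.** *For each odd $n\ge7$ there is a balanced matrix $K^{(n)}$ such that the game (5) satisfies, for all $\kappa\in[1/n,n]$,*
$$\lambda_{D^*}\le(1+1/n)\,\bar\lambda(\kappa),\qquad \phi_{D^*}(x^*)\ge\tfrac12 .$$

*Proof.* Fix $n$. For $\ell=1,2,\dots$ take the matrix of Lemma 3 with $\eta=1/\ell$, and let $\kappa_\ell\to\kappa>0$. Write $L_\ell,\lambda_\ell,\phi_\ell$ for the generator and its principal eigenpair on $D^*$. By compactness of $[1/n,n]$, it suffices to show that every subsequence has a further subsequence with $\lim\lambda_\ell\le\bar\lambda(\kappa)$ and $\phi_\ell(x^*)\to1$. All constants below are independent of $\ell$.

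The matrix $K$ does not enter $L_\ell r$. Hence $w=(n-r)^2$ satisfies
$$L_\ell w=2|\nabla r|^2-2(n-r)L_\ell r\ge-Cw$$
on $D^*$, and the maximum principle gives $\lambda_\ell\le C$. Multiplying the eigenvalue equation by $\phi_\ell$ and using (1) bounds $\phi_\ell$ in $H_0^1$. The equation then bounds $X_K\phi_\ell$ in $H^{-1}$, so Lemma 3 applies to $\phi_\ell/C$. Along a subsequence, $\lambda_\ell\to\lambda_\infty$, and $\phi_\ell$ converges to a function $\phi(r)$, weakly in $H_0^1$ and strongly in $L^2$.

Let $P_t^\ell$ be the semigroup killed on leaving $D^*$, and $\pi_t$ its density with respect to $m$, from any starting point. We have $\|\pi_t\|_1\le1$ and, by (1),
$$\tfrac d{dt}\|\pi_t\|_2^2\le-2\mathcal E(\pi_t)+C\|\pi_t\|_2^2 .$$
Nash's inequality $\|f\|_2^{2+4/(n-1)}\le C\mathcal E(f)\|f\|_1^{4/(n-1)}$ on $H^1_0(D^*)$ then gives $\|\pi_t\|_2\le C_t$, as in [14]. Consequently, for each $t>0$,
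$$\sup_{D^*}|e^{-\lambda_\ell t}\phi_\ell-P^\ell_t\phi|\le C_t\|\phi_\ell-\phi\|_2\to0. \tag{8}$$
Since $t$ is arbitrary, $\|\phi\|_\infty=1$.

Test the eigenvalue equation with $e^{-U(r)}f(r)$, for $f$ as in (7). The term containing $K$ vanishes, and in the limit
$$\int_0^na\,\phi'f'e^{-U}dr=\lambda_\infty\int_0^nV'\phi f\,e^{-U}dr. \tag{9}$$
Thus $-ae^{-U}\phi'=\lambda_\infty\int_0^rV'\phi\, e^{-U}$. It follows that $\phi$ is Lipschitz and decreases strictly from $\phi(0)=1$ to $\phi(n)=0$. Replacing $f$ by $f^2/\phi$ in (9) and using $\phi'(f^2/\phi)'\le f'^2$ gives $\lambda_\infty\le\bar\lambda(\kappa)$.

Finally, $\mathbb E_{x^*}\,r(x(t\wedge\tau_{D^*}))\le Ct$. So $P^\ell_t\phi(x^*)\to1$ as $t\to0$, uniformly in $\ell$, and (8) gives $\phi_\ell(x^*)\to1$. ∎

### 2.7. Analytical calculation of the reduced extinction rate

Let $\psi$ be the digamma function. For $\kappa>1$ put $\alpha_\pm=2\kappa\pm2\sqrt{\kappa^2-\kappa}$, so that $1<\alpha_-<2<\alpha_+$, and
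$$I(\kappa)=\int_{\alpha_-}^{\alpha_+}\Big(4\kappa\,\frac{\alpha-1}\alpha-\alpha\Big)\Big(\psi'(\alpha)-\frac1\alpha\Big)d\alpha\ >0. \tag{10}$$

**Lemma 5.** *Fix $\kappa>0$ and let $n\to\infty$. If $\kappa\le1$, then $\bar\lambda/\lambda_0\le(1-\kappa)^2+o(1)$. If $\kappa>1$, then $\bar\lambda/\lambda_0\le e^{-nI(\kappa)+o(n)}$.*

*Proof.* A Dirichlet vector is a normalized vector of independent gamma variables. So under the Dirichlet distribution with parameter $\alpha$, the ratio $r/n$ tends in probability to $\sigma(\alpha)=\log\alpha-\psi(\alpha)$. The function $\sigma$ is strictly decreasing, and $\sigma(1)<1$. Moreover $\int e^{-\alpha r}dm=n^{n\alpha}\Gamma(\alpha)^n/\Gamma(n\alpha)$.

Chernoff's bound, and the law of large numbers at parameters slightly above $\alpha$, now give
$$\tfrac1n\log V(n\sigma(\alpha))\to\log\Gamma(\alpha)+\alpha-\alpha\log\alpha+\alpha\,\sigma(\alpha).$$
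The derivative of this limit with respect to $\sigma$ is $\alpha$. By the Brunn–Minkowski inequality in the coordinates $z$, $\log V$ is concave. Hence the derivatives converge too: at $r=n\sigma(\alpha)$ we have $V'/V\to\alpha$, locally uniformly in $\alpha$.

Concavity also gives $V(r-t)\le V(r)e^{-tV'(r)/V(r)}$, which permits dominated convergence in (6). With $W=Ve^{-U}$ we obtain, locally uniformly in $\alpha>1$,
$$\frac a{\lambda_0V}\to\frac\alpha{\alpha-1},\qquad \frac bV\to1,\qquad \frac{W'}W\to\alpha-4\kappa\,\frac{\alpha-1}\alpha . \tag{11}$$

For $\kappa\le1$, insert $f=W^{-1/2}\zeta\big((r-n\sigma(2))/\sqrt n\big)$ into (7), where $\zeta$ is a fixed smooth bump. On its support $a/(\lambda_0V)\to2$, $V'/V\to2$ and $W'/W\to2(1-\kappa)$. The quotient is therefore $\lambda_0[(1-\kappa)^2+o(1)]$.

For $\kappa>1$, put $r_1=n\sigma(\alpha_+)$ and $r_2=n\sigma(\alpha_-)$. Let $f$ equal $1$ up to $r_2-1$ and fall linearly to $0$ at $r_2$. The numerator in (7) is at most $C\lambda_0W(r_2)$. A unit interval at $r_1$ contributes at least $W(r_1)/C$ to the denominator. Integrating the last limit in (11) gives $W(r_2)/W(r_1)=e^{-nI(\kappa)+o(n)}$. ∎

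## 3. Results

We begin with a class that contains all two-strategy dilemmas, and then turn to general games.

### 3.1. Potential games

Call $A$ a *potential game* if it becomes symmetric when a suitable constant is subtracted from each column. Such constants do not affect the dynamics. Examples are all two-strategy games, frequency-independent selection, and the game (5) with $K=0$. For these games the gain over neutrality stays bounded at every fixed $N/N_e$.

**Theorem 1.** *For every $n\ge2$, every $\kappa>0$ and every potential game with $g_{ij}\le g$,*
$$T\le2e^{16\kappa}\,T_0 .$$

*Proof.* Take $A$ symmetric and put $\Psi=\frac N2x^\top Ax$. Then $L$ is symmetric with respect to $e^\Psi dm$, with quadratic form $\int|\nabla f|^2e^\Psi dm$.

For a pair $i,j$, fix the other frequencies and write $x_i=sy$, $x_j=s(1-y)$. On this segment $m$ is proportional to $dy/(y(1-y))$, and $x_ix_j(\nabla_{ij}f)^2=y(1-y)f'^2$. Also $\Psi''\ge-Ngs^2$. So $\Psi=\Psi_1+\frac12Ngs^2y(1-y)$, with $\Psi_1$ convex and the last term between $0$ and $\kappa n^2s^2$.

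For $\tilde f=fe^{\Psi_1/2}$ of compact support, Lemma 2 with two strategies gives
$$\int f'^2e^{\Psi_1}dy=\int\Big[\tilde f'^2+\big(\tfrac14\Psi_1'^2+\tfrac12\Psi_1''\big)\tilde f^2\Big]dy\ge2\int\frac{f^2e^{\Psi_1}}{y(1-y)}\,dy .$$
Restoring $\Psi$ costs at most a factor $e^{\kappa n^2s^2}$. Integrating over the other frequencies and summing over pairs, we find
$$\lambda\ge\min_x\sum_{i<j}2\exp[-\kappa n^2(x_i+x_j)^2].$$
The mean of $n(x_i+x_j)$ over pairs is $2$, so it is at most $4$ for at least half of them. Hence $\lambda\ge\frac12\lambda_0e^{-16\kappa}$. ∎

### 3.2. General games

**Theorem 2.** *Let $n\ge2$, let $A$ be any game with $g_{ij}\le g$, and let $N<N_e$. Then*
$$T\le\frac{T_0}{(1-N/N_e)^2}.$$
*Moreover, from every initial state, $T(x)\le C_\kappa\,N\log n/n$, where $C_\kappa$ depends only on $\kappa=N/N_e$.*

*Proof.* Put $q=2/(1-\kappa)$. Let $v$ be smooth on $\overline D$ and zero on $\partial D$, and let $w=(v-t)_+$ with $t\ge0$. Integration by parts, (1) and Lemma 2 give
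$$-\int w^{q-1}Lv\,dm\ \ge\ \frac{4(q-1)}{q^2}\,\mathcal E(w^{q/2})-\frac{4\kappa\lambda_0}q\int w^qdm\ \ge\ \frac4{q^2}\,\mathcal E(w^{q/2}). \tag{12}$$
For $v=\phi_D$ and $t=0$ this yields $\lambda_D\ge4\lambda_0/q^2=(1-\kappa)^2\lambda_0$, the first claim.

For the second claim take $v(x)=\mathbb E_x\tau_D$, so that $Lv=-1$, and let $v^*=\max v$. For $0\le t<v^*$ put
$$G(t)=\int w^qdm,\qquad \Lambda=-q\,G'/G,\qquad f=w^{q/2}/\sqrt G .$$
In the notation of Lemma 2, (12) says that $\Lambda\ge F\ge4\lambda_0$. Hence $|H|\le n\log\Lambda$.

On the other hand, $H=\log G+q\int f^2\log(1/w)\,dm$. Using $w\le v^*$, and Jensen's inequality with $\int f^2w^{-1}dm=\Lambda/q^2$, we get
$$\log G-q\log v^*\le H\le\log G+q\log\Lambda .$$
Together these bounds give
$$\Lambda\ge\max\Big\{4\lambda_0,\ \exp\frac{|\log G|-q\log_+v^*}{n+q}\Big\}.$$
The function $\log G$ decreases strictly, and $dt=(q/\Lambda)\,|d\log G|$. Integrating over all real values of $\log G$ yields
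$$v^*\le\frac q{2\lambda_0}\Big[q\log_+v^*+(n+q)\big(1+\log4\lambda_0\big)\Big].$$
This first bounds $v^*$ in terms of $\kappa$ alone, and then gives $v^*\le C_\kappa\log n/n$. Finally let $D$ exhaust the simplex. ∎

Letting $g\to0$ shows that $T\le T_0$ whenever all $g_{ij}\le0$. This covers every zero-sum game.

### 3.3. The sharp edge

**Theorem 3.** *For each odd $n\ge7$ there is an antisymmetric matrix $K^{(n)}$, independent of $N$ and $g$, such that the games $A=\frac g2(K^{(n)}-\mathrm{Id})$ behave as follows when $n\to\infty$ at fixed $\kappa=N/N_e$.*

*(a) If $0<\kappa\le1$, then $T_0/T\to(1-\kappa)^2$.*

*(b) If $\kappa>1$, then both $T$ and the mean extinction time $T(x^*)$ from equal abundances are at least $T_0\,e^{nI(\kappa)-o(n)}$, with $I(\kappa)>0$ given by (10).*

*Proof.* Take the matrices of Lemma 4. For large $n$,
$$T_0/T\le\lambda_{D^*}/\lambda_0\le(1+1/n)\,\bar\lambda/\lambda_0 .$$
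Integrating (2) over $t$ gives $T(x^*)\ge N/(2\lambda_{D^*})$. Lemma 5 now proves (b) and the upper bound in (a). The lower bound in (a) is Theorem 2 for $\kappa<1$, and is trivial for $\kappa=1$. ∎

Theorems 2 and 3 together answer the question of the introduction. For every fixed value of $N/N_e$,
$$\lim_{\substack{n\to\infty\\ n\text{ odd}}}\ \inf_{A:\ g_{ij}\le g}\ \frac{T_0}T=\Big(1-\frac N{N_e}\Big)_+^2,\qquad N_e=\frac{8n^2}g .$$
Just beyond the edge, expanding (10) gives $I(\kappa)\sim\frac89(\pi^2-9)(\kappa-1)^{3/2}$.

## 4. Discussion

The payoff combination that marks the crossover in [1] also governs games with any number of strategies. When that number is large, it determines a true threshold. At fixed $N$ and $g$, the critical number of strategies is $\sqrt{Ng/8}$.

The constant has a simple interpretation. Strong zero-sum interactions spread the population over a level set of $r$, where the abundances resemble independent gamma variables of some shape $\alpha$. Random drift then raises $r$ at a rate near $n^2\alpha/(\alpha-1)$, and selection lowers it at a rate near $4\kappa n^2/\alpha$. The two rates can balance only if $4\kappa\ge\min_{\alpha>1}\alpha^2/(\alpha-1)=4$. Beyond that point, losing one strategy requires a fluctuation of the whole community. Zero-sum conflict, which cannot lengthen the lifetime on its own, then multiplies the lifetime of the overdominant game by a factor exponential in $n$ (compare Theorems 1 and 3).

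The results have limits. Lemma 3 rests on compactness and gives no bound on the size of $K^{(n)}$. We therefore do not know how small $g$ must be for a finite Moran population to follow the diffusion. The construction needs odd $n$, because for even $n$ every balanced game has a second conserved quantity. We have not shown that $I(\kappa)$ is the largest possible exponent above the edge. Finally, our results concern the first extinction, and not the later ones that lead to a uniform population. It would be interesting to learn whether random zero-sum interactions of moderate strength already produce the same edge.

## References

[1] J. Cremer, T. Reichenbach and E. Frey. The edge of neutral evolution in social dilemmas. *New J. Phys.* 11:093029, 2009.

[2] T. Antal and I. Scheuring. Fixation of strategies for an evolutionary game in finite populations. *Bull. Math. Biol.* 68:1923, 2006.

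[3] M. Kimura and J. F. Crow. The number of alleles that can be maintained in a finite population. *Genetics* 49:725, 1964; N. Takahata, *Proc. Natl. Acad. Sci. USA* 87:2419, 1990.

[4] J. C. Claussen and A. Traulsen. Cyclic dominance and biodiversity in well-mixed populations. *Phys. Rev. Lett.* 100:058104, 2008.

[5] A. Dobrinevski and E. Frey. Extinction in neutrally stable stochastic Lotka-Volterra models. *Phys. Rev. E* 85:051903, 2012.

[6] C. K. Fisher and P. Mehta. A phase transition between the niche and neutral regimes in ecology. arXiv:1308.2969, 2013.

[7] J. I. Park, T. Rogers and J. W. Baron. Extinction drives emergent metastability in complex ecosystems. arXiv:2608.14416, 2026.

[8] E. H. Kerner. A statistical mechanics of interacting biological species. *Bull. Math. Biophys.* 19:121, 1957.

[9] H. Berestycki, F. Hamel and N. Nadirashvili. Elliptic eigenvalue problems with large drift and applications to nonlinear propagation phenomena. *Commun. Math. Phys.* 253:451, 2005.

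[10] A. I. Neishtadt and A. A. Vasiliev. Destruction of adiabatic invariance at resonances in slow-fast Hamiltonian systems. arXiv:nlin/0511050, 2005.

[11] J. Hofbauer and K. Sigmund. *Evolutionary Games and Population Dynamics*. Cambridge University Press, 1998.

[12] R. G. Pinsky. *Positive Harmonic Functions and Diffusion*. Cambridge University Press, 1995.

[13] A. J. Stam. Some inequalities satisfied by the quantities of information of Fisher and Shannon. *Inform. Control* 2:101, 1959; for several dimensions, A. Dembo, T. M. Cover and J. A. Thomas, *IEEE Trans. Inform. Theory* 37:1501, 1991.

[14] J. Nash. Continuity of solutions of parabolic and elliptic equations. *Amer. J. Math.* 80:931, 1958.
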